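# Marginality in Large Games: An Asymptotic Diagonal Formula for Values with Externalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In games without externalities, Efficiency, Symmetry and Monotonicity determine the Shapley value. In games with externalities, the same axioms admit many values, some of them non-linear. We determine, up to a vanishing error, which payoffs these axioms allow in large games. Every $n$-agent value that satisfies them is within $O(\Lambda(\ln n/n)^{1/3})$ of an average of explicit diagonal formulas, and the same average works for all games. Here $\Lambda$ is the Lipschitz constant of the agent's marginal contributions with respect to a pair-counting distance between partitions, and "large" means that $\Lambda$ stays bounded as $n$ grows. Conversely, every such average satisfies the axioms. We assume no linearity, no weights on marginal contributions and no consistency between populations. In smooth aggregative games, all these values are therefore asymptotically given by prices. If such a game has one homogeneous polynomial externality and linear exposure to it, the limiting payoffs form exactly the segment between the "externality-free" value and the value of McQuillin. With two externalities this can fail.

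## 1 Introduction

The Shapley value [1] pays every agent an average of his marginal contributions. Young [2] showed that this formula follows from three requirements: the whole payoff is divided, names do not matter, and an agent whose marginal contributions grow does not lose. Linearity is a consequence of these axioms.

When externalities are present, the loss that an agent causes by leaving a coalition depends on where he goes. He has one *elementary* marginal contribution for each destination. The usual response is to average them with chosen weights. Putting all the weight on staying alone gives the "externality-free" value of Pham Do and Norde [3, 4]. The *steady marginality* of Skibski [5] puts it on the existing coalitions and gives the value of McQuillin [6]. Other weights give the values of Bolger [7], Hu and Yang [8], and Macho-Stadler et al. [9]. Fujinaka [10] and Skibski, Michalak and Wooldridge [11] proved that every choice of weights determines a unique value. More recent characterizations rest on a chosen notion of subgame [12].

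These results do not say what marginality implies before such a choice is made. De Clippel and Serrano [4] studied this question. They imposed Young's axioms on the whole vector of elementary marginal contributions, observed that non-linear values survive, and derived bounds on the payoffs. Skibski [5] described the "externality-free" and McQuillin values as two opposite extremes which, under certain conditions, limit the space of extensions. To our knowledge, the set of payoffs allowed by Young's axioms has not been identified for games with many agents.

In this paper we identify it asymptotically, for games in which marginal contributions react only slightly to a small change of the partition. Let the agents leave the grand coalition at independent random times, and let a *schedule* give, for each moment, the probabilities of joining each outside coalition. The expected marginal contribution is then given by a diagonal formula. Theorem 5.1 states that, on large games, every value satisfying Young's axioms is close to one average of these formulas.

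Three further results describe the place of the two extremes.

- In smooth aggregative games, payoffs are asymptotically linear in the agents' characteristics (Theorem 5.5). With one homogeneous polynomial externality and linear exposure, the two extremes asymptotically bound every value that satisfies the axioms (Theorem 6.1(a)).
- If such a value approaches one of the extremes in a non-degenerate public good game, it approaches that extreme in all large games (Theorem 6.1(b) and Example 6.2).
- If steady marginality is modified by any fixed positive weight on creating a new coalition, its value in large games tends to the opposite extreme (Proposition 6.4).

The form of our answer has several predecessors. Diagonal formulas are due to Owen [13] and Aumann and Shapley [14]. Monderer and Neyman [15] carried Young's approach to smooth non-atomic games without externalities. Haimanko [16] and Friedman [17] obtained averages over paths in other models, under linearity or additivity. A constant schedule is a paintbox of Kingman [18]. The new step is Lemma 5.2: the payoff rules of a small sample of agents nearly determine the payoff rule of any other agent.

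Sections 2 and 3 give the notation, the axioms and the notion of a large game. Section 4 defines diagonal values and treats the linear case. Section 5 proves the main theorem. Section 6 compares the known definitions of marginality, and Section 7 concludes.

## 2 Definitions and Notation

Let $N=\{1,\dots,n\}$ with $n\ge3$, and let $N_{-i}=N\setminus\{i\}$. Throughout,
$$\varepsilon_n \stackrel{\text{def}}{=} (\ln n/n)^{1/3}.$$

A *state* $\rho=(S,P)$ consists of a possibly empty *inside* coalition $S\subseteq N$ and a partition $P_{-S}$ of $N\setminus S$ into non-empty *outside* coalitions, with $P=P_{-S}\cup\{S\}$. States with $S\neq\emptyset$ are the usual embedded coalitions. For $U\subseteq N$, the *restriction* $\rho|_U$ is the state on $U$ obtained by deleting all other agents.

A *game* $v$ is a real function on states that vanishes when $S=\emptyset$. We write $v(N)$ for the worth of the grand coalition. A *value* $\varphi$ assigns a vector $\varphi(v)\in\mathbb R^N$ to every game on $N$.

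Let $\Omega_i$ be the set of states with $i\notin S$. For $\rho\in\Omega_i$, let $\rho_{+i}$ be the state obtained by moving $i$ to $S$. The *elementary marginal contributions* of $i$ are
$$mc_i^v(\rho)\stackrel{\text{def}}{=}v(\rho_{+i})-v(\rho),\qquad \rho\in\Omega_i .$$
Note that $\rho$ records the destination of $i$. Agent $i$ is a *null-player* in $v$ if $mc_i^v=0$.

A *run* is a sequence of states $\rho_0,\dots,\rho_n$ that starts with $S=N$. At each step one agent leaves $S$ and either joins an outside coalition or creates a new one. We write $\rho^i$ for the state immediately after $i$ leaves. Every random run defines a linear value
$$\varphi_i(v)=\mathbb E\, mc_i^v(\rho^i). \tag{1}$$

The value determined by a choice of weights has the form (1), with a uniformly random order of leaving and destinations drawn according to the weights [11]. In particular, we obtain the "externality-free" value $\varphi^{free}$ when all leaving agents stay alone, and the McQuillin value $\varphi^{McQ}$ when they all join one coalition.

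## 3 Axioms and Large Games

We use the axioms of Young in the form studied by De Clippel and Serrano [4]. For a permutation $\sigma$ of $N$, define the game $\sigma v$ by $(\sigma v)(\sigma\rho)=v(\rho)$.

**Definition 3.1.** *A value $\varphi$ is a* Young value *if it satisfies, for all games $v,w$, agents $i$ and permutations $\sigma$:*

- *(Efficiency) $\sum_{j}\varphi_j(v)=v(N)$;*
- *(Symmetry) $\varphi_{\sigma(i)}(\sigma v)=\varphi_i(v)$;*
- *(Monotonicity) if $mc_i^v\ge mc_i^w$ on $\Omega_i$, then $\varphi_i(v)\ge\varphi_i(w)$.*

Monotonicity implies that $\varphi_i(v)$ depends only on $mc_i^v$. Formula (1) gives a Young value whenever the law of the run is invariant under permutations.

**Lemma 3.2.** *Every Young value satisfies $\varphi(0)=0$ and, for all games $v,h$,*
$$\min mc_i^h\le\varphi_i(v+h)-\varphi_i(v)\le\max mc_i^h .$$

*Proof.* Efficiency and Symmetry give $\varphi(0)=0$. Let $u(S,P)=1$ if $i\in S$, and $0$ otherwise. Then $mc_i^u=1$ and all other agents are null-players in $u$. By Efficiency, $\varphi_i(v+cu)=\varphi_i(v)+c$ for every real $c$. Now apply Monotonicity with $c=\min mc_i^h$ and with $c=\max mc_i^h$. □

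To define large games, we compare two states by polling two random agents. This is a variant of the distance of Rand [19].

**Definition 3.3.** *Let $j,l$ be independent and uniform on $N_{-i}$. For $\rho,\rho'\in\Omega_i$ put*
$$d_i(\rho,\rho')\stackrel{\text{def}}{=}\Pr\big[\rho|_{\{i,j,l\}}\neq\rho'|_{\{i,j,l\}}\big].$$
*The* sensitivity *$\Lambda_i(v)$ is the least $\Lambda$ such that $|mc_i^v(\rho)-mc_i^v(\rho')|\le\Lambda\, d_i(\rho,\rho')$ for all $\rho,\rho'\in\Omega_i$.*

The function $d_i$ is a metric, bounded by $1$ and invariant under permutations that fix $i$. For $A\subseteq N_{-i}$,
$$\rho|_{N\setminus A}=\rho'|_{N\setminus A}\quad\Longrightarrow\quad d_i(\rho,\rho')\le \frac{2|A|}{n-1}. \tag{2}$$

By *large games* we mean families of games whose sensitivities stay bounded as $n$ grows. In the intended scale, $v(N)$ is of order $n$ and individual payoffs are of order $1$. Theorem 5.5 will show that smooth aggregative games are large. The next example needs no aggregates and no similarity between agents.

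*Example 3.4.* Fix $k\ge3$. For each $k$-element set $R\subseteq N$, let $v_R$ be any game with $|v_R|\le1$ that depends only on $\rho|_R$. Put $v=n^{1-k}\sum_R v_R$. If two states differ on $R\ni i$, they differ on some triple $\{i,j,l\}\subseteq R$. This happens for at most $\binom{k-1}{2}(n-1)^{k-1}d_i(\rho,\rho')$ sets $R$, and each changes $mc_i^{v_R}$ by at most $4$. Hence $\Lambda_i(v)\le2k^2$.

Some restriction of this kind is necessary. A bound on the marginal contributions alone does not bring a Young value close to a linear one.

*Example 3.5.* Let $n\ge4$ be even. Order the agents at random and let them leave in consecutive pairs. The first member of each pair joins a common outside coalition, and the second stays alone. A pair can leave in two orders, with the same total marginal contribution. Pay the first member the larger of his two possible marginal contributions, and the second member the smaller of his. The expected payoffs form a Young value $\varphi$.

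Fix $i$. Let $v(S,P)=(-1)^{|S|}$ if $S\ne\emptyset$ and $i$ is outside but not alone, and let $v=0$ otherwise. If $i$ is the first member of a pair other than the first or last pair, he receives $1$ in both $v$ and $-v$. As the first member of the last pair he receives $1$ and $0$. In all other cases he receives $0$. So $\varphi_i(v)+\varphi_i(-v)=1-3/n$. Every linear value misses $\varphi_i$ by at least $(1-3/n)/2$ on $v$ or on $-v$, although $|mc_i^v|\le1$.

## 4 Diagonal Values

We now introduce the values that will approximate all the others.

**Definition 4.1.** *A* schedule *is a sequence $p=(p_1,p_2,\dots)$ of non-negative measurable functions on $[0,1]$ with $\sum_b p_b\le1$. It defines the following random run. Independently of the others, each agent $j$ draws a uniform time $t_j\in[0,1]$. He gets label $b$ with probability $p_b(t_j)$, and no label otherwise. Agents leave in the order of their times. Those with the same label form one coalition, and those without a label stay alone.*

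*The value (1) of this run is denoted by $\varphi^p$. A* diagonal value *is a finite convex combination of values $\varphi^p$.*

Put $X_b(t)=\int_0^t p_b$. Conditioning on $t_i=t$ gives the diagonal formula
$$\varphi_i^p(v)=\int_0^1\mathbb E\, mc_i^v(\rho(t))\,dt . \tag{3}$$
In $\rho(t)$, agent $i$ is in coalition $b$ with probability $p_b(t)$, and alone otherwise. Every other agent is, independently, inside with probability $1-t$, in coalition $b$ with probability $X_b(t)$, and alone otherwise.

Every diagonal value is a linear Young value. The schedule $p=0$ gives $\varphi^{free}$, and the schedule $p_1=1$ gives $\varphi^{McQ}$.

We need two tools. The first adapts the random-order argument of Weber [20]; see [11] for symmetric values with externalities.

**Lemma 4.2.** *Let $L$ be a linear value satisfying Efficiency and Monotonicity. Then $L$ has the form (1) for a random run in which the last agent stays alone. In such a run, the law of $\rho^j$ is determined by the functional $L_j$. If $L$ satisfies Symmetry, the law of the run can be chosen invariant under permutations.*

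*Proof.* Let $E_j$ consist of the states in $\Omega_j$ in which $S\neq\emptyset$ or $j$ is alone. When $S=\emptyset$, the number $mc_j^h(\rho)$ does not depend on the destination of $j$. So $mc_j^h$ is determined by its restriction to $E_j$.

Every function $y$ on $E_j$ is such a restriction. Indeed, for $\rho\in E_j$ put $h(\rho)=-y(\rho)$ if $S\ne\emptyset$ and $h(\rho_{+j})=y(\rho)$ if $S=\emptyset$, and put $h=0$ elsewhere. Linearity and Monotonicity therefore give unique numbers $f_j(\rho)\ge0$ with
$$L_j(h)=\sum_{\rho\in E_j}f_j(\rho)\,\big(h(\rho_{+j})-h(\rho)\big).$$

Give the arc from $\rho_{+j}$ to $\rho$ the weight $f_j(\rho)$, and compare coefficients in $\sum_jL_j(h)=h(N)$. The outflow from the grand coalition is $1$, and inflow equals outflow at every other state with $S\neq\emptyset$. Start at the grand coalition and repeatedly choose an outgoing arc with probability proportional to its weight. By induction on the number of steps, each arc is used with probability equal to its weight. Thus $\rho^j$ has law $f_j$.

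Under Symmetry, the uniqueness of the weights makes them invariant under permutations, and so the run is invariant too. □

The second tool says that on randomly permuted states, a Lipschitz function depends essentially on the sizes of coalitions. List the coalitions of $\rho\in\Omega_i$ as $B_0=S$, $B_1\ni i$, $B_2,B_3,\dots$. From $B_2$ on the order is arbitrary, and empty sets may be inserted. We call the sequence $a_b=|B_b\setminus\{i\}|/(n-1)$ a *profile* of $\rho$.

**Lemma 4.3.** *Let $g:\Omega_i\to\mathbb R$ be $1$-Lipschitz for $d_i$. Let $\sigma$ be a uniformly random permutation fixing $i$, and put $\bar g(\rho)=\mathbb E\,g(\sigma\rho)$.*

(a) *If $a,a'$ are profiles of $\rho,\rho'$, then $|\bar g(\rho)-\bar g(\rho')|\le6\|a-a'\|_\infty$.*

(b) *For every $\eta>0$, $\Pr[\,|g(\sigma\rho)-\bar g(\rho)|>\eta\,]\le2e^{-\eta^2(n-1)/32}$.*

*Proof.* (a) Put $\delta=\|a-a'\|_\infty$. The function $\bar g$ is $1$-Lipschitz and invariant under permutations fixing $i$. We may therefore permute $\rho'$ so that, for every $b$, one of $B_b,B'_b$ contains the other.

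The restrictions to $\{i,j,l\}$ can then differ in two ways. First, $j$ or $l$ may lie in $B_0\triangle B_0'$ or in $B_1\triangle B_1'$. This has probability at most $4\delta$. Second, $j$ and $l$ may share a coalition in exactly one of the states. This has probability at most $\sum_b|a_b^2-a_b'^2|\le2\delta$.

(b) By (2), swapping two agents changes $g$ by at most $4/(n-1)$. Reveal $\sigma$ one image at a time. The completions of any two choices of the next image are matched by a swap. So the conditional expectations of $g(\sigma\rho)$ form a martingale with $n-1$ increments, each at most $4/(n-1)$ in absolute value. The Azuma–Hoeffding inequality [21] gives the claim. □

**Proposition 4.4.** *For every linear Young value $L$ there is a diagonal value $\psi$ such that, for all $v$ and $i$,*
$$|L_i(v)-\psi_i(v)|\le \frac{12\,\Lambda_i(v)}{\sqrt{n-1}}.$$

*Proof.* Take an invariant run from Lemma 4.2. Number the outside coalitions in order of creation, and let $\beta_k$ be the number of the coalition entered at step $k$. By invariance, the order of agents is uniform and independent of $\beta=(\beta_1,\dots,\beta_n)$. So $L$ is a convex combination of values with fixed $\beta$, and it suffices to treat one of them. Define $p_b(t)=1$ if $\beta_{\lceil nt\rceil}=b$, and $p_b(t)=0$ otherwise.

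In the run of $L$, condition on $i$ leaving at step $k$. In the run of $p$, condition on $\lceil nt_i\rceil=k$. Both events have probability $1/n$, and in both cases $i$ enters coalition $\beta_k$. Both conditional laws of $\rho^i$ are invariant under permutations fixing $i$, so we may replace $mc_i^v$ by its average over these permutations.

In the first run, the inside coalition has share $(n-k)/(n-1)$ of $N_{-i}$, and coalition $b$ has share $|\{l<k:\beta_l=b\}|/(n-1)$. These numbers are within $1/n$ of $1-t_i$ and $X_b(t_i)$. In the second run, given $t_i$, the shares are the empirical frequencies of $n-1$ independent draws with probabilities $1-t_i,X_1(t_i),X_2(t_i),\dots$. Their variances sum to at most $1/(n-1)$, so the expected largest deviation is at most $(n-1)^{-1/2}$. Lemma 4.3(a) bounds the error by $6\Lambda_i(v)\big(1/n+(n-1)^{-1/2}\big)$. □

## 5 The Space of Values

In this section we remove the assumption of linearity.

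**Theorem 5.1.** *There is an absolute constant $C$ with the following property. For every $n\ge3$ and every Young value $\varphi$ on $n$ agents, there is a diagonal value $\psi$ such that*
$$|\varphi_i(v)-\psi_i(v)|\le C\,\Lambda_i(v)\,\varepsilon_n\qquad\text{for every game } v \text{ and every agent } i.$$

*Proof.* We will turn a small set $W$ of agents into null-players, which barely changes the marginal contributions of $i$. The members of $W$ cannot distinguish the new game from the zero game, where Symmetry applies. The first lemma uses them as witnesses of what happens when $i$ leaves.

**Lemma 5.2.** *Let $L$ and $L^0$ be linear values satisfying Efficiency and Monotonicity, and let $L^0$ satisfy Symmetry. Suppose that $L_j=L_j^0$ for all $j$ in a set $W\subseteq N_{-i}$ of size $m\ge1$. Then, for every game $v$,*
$$|L_i(v)-L_i^0(v)|\le400\,\Lambda_i(v)\sqrt{\ln n/m}.$$

*Proof.* Represent both values by runs as in Lemma 4.2, with the run of $L^0$ invariant. If $\Lambda_i(v)=0$, then $mc_i^v$ is constant and the claim is clear. Otherwise put
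$$g=mc_i^v/\Lambda_i(v),\qquad \eta=10\sqrt{\ln n/m},\qquad U=W\cup\{i\}.$$
Note that $1/m\le\eta$ and that any two values of $g$ differ by at most $1$.

*Step 1: the witnesses have the same law in both runs when $i$ leaves.* Let $\omega$ be a state on $U$ with $i$ outside and with a non-empty inside coalition. Let $h(\rho)=1$ if $\rho|_U=\omega$, and $h(\rho)=0$ otherwise. Then $h$ is a game with $h(N)=0$, all agents not in $U$ are null-players, and $mc_i^h=-h$ on $\Omega_i$. By Efficiency, in the run of $L$,
$$\Pr[\rho^i|_U=\omega]=-L_i(h)=\sum_{j\in W}L_j(h).$$
The same identity holds for $L^0$, with the same right-hand side.

Define the *report* of a run to be $\rho^i|_U$ if some member of $W$ leaves after $i$, and a special symbol $\dagger$ otherwise. We have shown that the report has the same law in both runs. In the invariant run, and hence in both, it equals $\dagger$ with probability $1/(m+1)$.

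*Step 2: the witnesses leave in typical states.* Call a state $\rho$ *typical* if:

- (T1) every coalition $B$ of $\rho$, including $S$, satisfies $\Big|\dfrac{|B\cap W|}{m}-\dfrac{|B\setminus\{i\}|}{n-1}\Big|\le\eta$;
- (T2) if $i\notin S$, then $|g(\rho)-\bar g(\rho)|\le\eta$.

Take any state and apply a uniformly random permutation fixing $i$. By Hoeffding's inequality for sampling without replacement [21], (T1) fails with probability at most $2ne^{-2m\eta^2}\le n^{-3}$. By Lemma 4.3(b), (T2) fails with probability at most $2n^{-3}$. So the expected number of atypical states among $\rho_1,\dots,\rho_n$ in the invariant run is at most $3n^{-2}$. In particular,
$$\sum_{j\in W}\Pr[\rho^j\text{ is not typical}]\le3n^{-2}.$$
For $j\in W$, the law of $\rho^j$ is the same in both runs, by Lemma 4.2. Hence this bound also holds in the run of $L$.

Call a run *good* if its report is not $\dagger$ and $\rho^j$ is typical for every $j\in W$.

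*Step 3: in a good run, the report nearly determines $g(\rho^i)$.* Let $j$ be the first member of $W$ to leave after $i$. Let $\rho^-$ be the state immediately after the previous departure of a member of $W$, or the initial state if there was none. Both $\rho^-$ and $\rho^j$ are typical, and exactly one member of $W$ leaves between them. Apply (T1) to their inside coalitions. It shows that at most a fraction $2\eta+1/m\le3\eta$ of $N_{-i}$ leaves between them. By (2), $d_i(\rho^i,\rho^j)\le6\eta$, and (T2) gives
$$|g(\rho^i)-\bar g(\rho^j)|\le7\eta . \tag{4}$$

List the coalitions of the report as $A_0$ (the inside one), $A_1\ni i$, $A_2,\dots,A_k$, and put $A_b=\emptyset$ for $b>k$. Outside coalitions never merge or split during a run. We can therefore list the coalitions of $\rho^j$ so that $B_0$ is the inside one and $B_b\supseteq A_b$ for $1\le b\le k$. For every $b$, the sets $B_b\cap W$ and $A_b\cap W$ differ at most by the agent $j$. By (T1), this profile of $\rho^j$ is within $\eta+1/m\le2\eta$ of the sequence $(|A_b\cap W|/m)_b$, which depends only on the report.

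Two good runs with the same report thus give profiles within $4\eta$ of each other. By (4) and Lemma 4.3(a), their values of $g(\rho^i)$ differ by at most $7\eta+24\eta+7\eta=38\eta$.

Finally, use Step 1 to couple the two random runs so that their reports coincide. Both are good except with probability at most $1/(m+1)+6n^{-2}\le2\eta$. So the two expectations of $g(\rho^i)$ differ by at most $40\eta$. □

**Lemma 5.3.** *There is an absolute constant $C'$ such that, for every Young value $\varphi$, some linear Young value $L^0$ satisfies $|\varphi_i(v)-L_i^0(v)|\le C'\Lambda_i(v)\varepsilon_n$ for all $v$ and $i$.*

*Proof.* Assume first that $\varphi$ is continuously differentiable on the finite-dimensional space of games. At every game $w$, its derivative
$$D\varphi(w)h=\lim_{t\downarrow0}\frac{\varphi(w+th)-\varphi(w)}{t}$$
is a linear value in $h$ that inherits Efficiency and Monotonicity. Put $L^0=D\varphi(0)$. This value also inherits Symmetry, because permutations fix the zero game.

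Fix $v$ and $i$. Choose any $W\subseteq N_{-i}$ of size $m=\lfloor n\varepsilon_n\rfloor$; note that $1\le m\le n-1$. Let $\rho\ominus W$ be the state obtained from $\rho$ by making every member of $W$ an outside singleton. Define the game $w(\rho)=v(\rho\ominus W)$. The members of $W$ are null-players in $w$. Moreover, $mc_i^w(\rho)=mc_i^v(\rho\ominus W)$, so (2) gives
$$|mc_i^w-mc_i^v|\le\delta\stackrel{\text{def}}{=}\frac{2m\,\Lambda_i(v)}{n-1}. \tag{5}$$

Let $L=\int_0^1D\varphi(sw)\,ds$. This linear value satisfies Efficiency and Monotonicity, and $L(w)=\varphi(w)-\varphi(0)=\varphi(w)$. For $j\in W$, Monotonicity gives $\varphi_j(sw+h)=\varphi_j(h)$ for all $s$ and $h$. Hence $L_j=L_j^0$. Lemmas 3.2, 4.2 and 5.2, together with (5), now give
$$
\begin{aligned}
|\varphi_i(v)-L_i^0(v)|&\le|\varphi_i(v)-\varphi_i(w)|+|L_i(w)-L_i(v)|+|L_i(v)-L_i^0(v)|\\
&\le2\delta+400\,\Lambda_i(v)\sqrt{\ln n/m}.
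\end{aligned}
$$
Since $n\varepsilon_n/2\le m\le n\varepsilon_n$, this is at most $C'\Lambda_i(v)\varepsilon_n$.

Now let $\varphi$ be any Young value. By Lemma 3.2 it is Lipschitz. Let $\xi$ be a random game whose worths at embedded coalitions are independent standard normal variables, and put $\varphi^\tau(v)=\mathbb E\,\varphi(v+\tau\xi)$ for $\tau>0$. This value is smooth and tends to $\varphi$ as $\tau\to0$. It satisfies Monotonicity. It also satisfies Efficiency and Symmetry, because $\xi$ has mean zero and a law invariant under permutations. So the estimate holds for $\varphi^\tau$ and $D\varphi^\tau(0)$. Linear Young values form a closed set, which is bounded by Lemma 3.2. Any limit point $L^0$ of $D\varphi^\tau(0)$ as $\tau\to0$ has the required property. □

Applying Proposition 4.4 to the value $L^0$ of Lemma 5.3 completes the proof of Theorem 5.1. □

Since diagonal values are themselves Young values, the description is tight.

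**Corollary 5.4.** *For every game $v$, the set of payoff vectors given by Young values contains the convex hull of the vectors $\varphi^p(v)$. It lies within distance $C\varepsilon_n\max_i\Lambda_i(v)$ of this hull in the maximum norm.*

Thus, in large games, the best possible bounds on an agent's payoff are found asymptotically by minimizing and maximizing (3) over schedules.

We next evaluate the formula for games that depend on aggregates. Give each agent a vector of characteristics $x_j\in[0,H]^r$, and put $x(T)=\frac1n\sum_{j\in T}x_j$ and $\bar x=x(N)$. Let $q:\mathbb R^r\to\mathbb R^{r'}$ and $F:\mathbb R^r\times\mathbb R^{r'}\to\mathbb R$ be twice continuously differentiable, with $q(0)=0$, $Dq(0)=0$ and $F(0,\cdot)=0$. The *smooth aggregative game* is
$$v(S,P)=n\,F\Big(x(S),\sum_{T\in P_{-S}}q(x(T))\Big).$$
Here $q(x(T))$ is the vector of externalities produced by $T$. We write $F_z$ and $F_Q$ for the derivatives of $F$ in its two arguments. For such games, the constants in $O(\cdot)$ depend only on $F$, $q$ and $H$.

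**Theorem 5.5.** *Smooth aggregative games satisfy $\Lambda_i(v)=O(1)$. For every schedule, $\varphi_i^p(v)=\pi^p\cdot x_i+O(n^{-1/2})$, where*
$$\pi^p=\int_0^1\Big[F_z-F_Q\sum_b p_b(t)\,Dq\big(X_b(t)\bar x\big)\Big]dt \tag{6}$$
*and the derivatives of $F$ are taken at $\big((1-t)\bar x,\ \sum_bq(X_b(t)\bar x)\big)$. Consequently, every Young value satisfies*
$$\varphi_i(v)=\pi\cdot x_i+O(\varepsilon_n)\qquad\text{for all } i,$$
*where the price vector $\pi$ is an average of the vectors $\pi^p$, with weights that depend only on $\varphi$.*

*Proof.* By Taylor's theorem, on bounded sets we have $|q(z)|=O(|z|^2)$, $|Dq(z)|=O(|z|)$ and
$$|q(z+z')-q(z)-q(z')|=O(|z||z'|). \tag{7}$$
In particular, all arguments of $F$ stay in a bounded set.

For $\rho\in\Omega_i$, let $T$ be the coalition of $i$, and put
$$z=x(S),\qquad y=x(T\setminus\{i\}),\qquad Q=\sum_{B\in P_{-S}}q\big(x(B\setminus\{i\})\big).$$
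Moving the vector $x_i/n$ continuously from $S$ to $T$ gives
$$mc_i^v(\rho)=\int_0^1\big[F_z-F_Q\,Dq(y+ux_i/n)\big]\cdot x_i\,du,$$
with the derivatives of $F$ taken at $\big(z+(1-u)x_i/n,\ Q+q(y+ux_i/n)-q(y)\big)$. So $mc_i^v$ is an $O(1)$-Lipschitz function of $(z,y,Q)$, and
$$mc_i^v(\rho)=\big[F_z(z,Q)-F_Q(z,Q)\,Dq(y)\big]\cdot x_i+O(1/n). \tag{8}$$

Take two states at distance $d$. Then $|S\triangle S'|$ and $|T\triangle T'|$ are at most $(n-1)d$, so $z$ and $y$ change by $O(d)$. The quantity $Q+q(z)$ is a sum over all coalitions of the induced partition of $N_{-i}$. Pass from either partition to their common refinement by splitting one coalition in two at a time. By (7), each split changes the sum by $O(n^{-2})$ for every pair that it separates. In total, $O(n^2d)$ pairs are separated. Hence $Q$ changes by $O(d)$, and $\Lambda_i(v)=O(1)$.

Now consider the state $\rho(t)$ in (3). Let $Y_b$ be the aggregate of coalition $b$ without $i$. Independence gives
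$$\mathbb E|z-(1-t)\bar x|^2=O(1/n),\qquad \mathbb E|Y_b-X_b(t)\bar x|^2=O(X_b(t)/n).$$
Summing over $b$, we get $\mathbb E\sup_b|Y_b-X_b(t)\bar x|=O(n^{-1/2})$. Furthermore,
$$|q(Y_b)-q(X_b(t)\bar x)|=O\big(|Y_b|+X_b(t)\big)\,|Y_b-X_b(t)\bar x|,$$
and $\sum_b(|Y_b|+X_b(t))=O(1)$. Agents without a label contribute $O(1/n)$ to $Q$. Therefore $\mathbb E|Q-\sum_bq(X_b(t)\bar x)|=O(n^{-1/2})$.

Finally, $y=Y_b$ with probability $p_b(t)$, independently of the other agents, and $y=0$ otherwise. Substituting into (8) gives (6). The last claim follows from Theorem 5.1. □

## 6 A Comparison of Marginality Definitions in Large Games

We return to the question of whether $\varphi^{free}$ and $\varphi^{McQ}$ limit the space of values. For a schedule $p$ and an integer $k\ge2$, put
$$M_k(t)=\sum_bX_b(t)^k,\qquad \kappa_k(p)=\int_0^1M_k(t)\,dt .$$
Since $0\le M_k(t)\le t^k$, we have $0\le\kappa_k\le1/(k+1)$. The schedules of $\varphi^{free}$ and $\varphi^{McQ}$ attain the two ends.

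Given a Young value $\varphi$, fix a diagonal value $\psi$ as in Theorem 5.1. Let $\lambda_k\in[0,1]$ be the average of $(k+1)\kappa_k(p)$ over the schedules of $\psi$.

**Theorem 6.1.** *Let $\varphi$ be a Young value.*

(a) *Let $v$ be a smooth aggregative game in which $r'=1$, $q$ is a homogeneous polynomial of degree $k\ge2$, and $F(z,Q)=f(z)+(e\cdot z)Q$ for some $e\in\mathbb R^r$. Then, for all $i$,*
$$\varphi_i(v)=(1-\lambda_k)\,\varphi_i^{free}(v)+\lambda_k\,\varphi_i^{McQ}(v)+O(\varepsilon_n).$$

(b) *For every game $v$ and every agent $i$,*
$$
\begin{aligned}
|\varphi_i(v)-\varphi_i^{free}(v)|&\le\Lambda_i(v)\big(2\sqrt{\lambda_2}+C\varepsilon_n\big),\\
|\varphi_i(v)-\varphi_i^{McQ}(v)|&\le\Lambda_i(v)\big(2\sqrt{1-\lambda_2}+C\varepsilon_n\big).
\end{aligned}
$$

*Proof.* (a) By homogeneity,
$$\sum_bq(X_b\bar x)=M_k\,q(\bar x),\qquad \sum_bp_b\,Dq(X_b\bar x)=\frac{M_k'}{k}\,Dq(\bar x).$$
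Integration by parts gives $\int_0^1(1-t)M_k'(t)\,dt=\kappa_k$. So (6) becomes
$$\pi^p=\int_0^1Df(t\bar x)\,dt+\kappa_k(p)\Big[q(\bar x)\,e-\frac{e\cdot\bar x}{k}\,Dq(\bar x)\Big]. \tag{9}$$
This is affine in $\kappa_k(p)$, and Theorem 5.5 gives the claim.

(b) Couple the runs of $\varphi^p$ and $\varphi^{free}$ by using the same times. Their states $\rho^i$ differ on $\{i,j,l\}$ only if two distinct agents of this set share an outside coalition in the run of $p$. Given $t_i=t$, this has probability at most $M_2(t)$ for the pair $j,l$. It has probability $\sum_bp_b(t)X_b(t)=M_2'(t)/2$ for each pair containing $i$. So the expected distance between the two states is at most $\kappa_2+M_2(1)$.

The function $M_2$ is non-negative and $2$-Lipschitz, with $M_2(1)\le1$. Hence $\kappa_2\ge M_2(1)^2/4$, and the expected distance is at most $3\sqrt{\kappa_2}$. By concavity, the average of this bound over the schedules of $\psi$ is at most $\sqrt{3\lambda_2}$. Theorem 5.1 gives the first inequality.

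For $\varphi^{McQ}$, the restrictions differ only if two of the agents are outside and in different coalitions. The same argument applies with $M_2(t)$ replaced by $t^2-M_2(t)$. This function is also non-negative, $2$-Lipschitz and at most $1$, and its integral is $1/3-\kappa_2$. □

Every convex combination of the two extremes is a Young value, so the whole segment in (a) is attained. In (9), an agent is paid for his exposure to the externality and charged for his part in producing it. The axioms leave only the common rate of these transfers undetermined.

*Example 6.2.* Consider a public good with quadratic costs. Agent $j$ has capacity $a_j>0$ and benefit $c_j\ge0$, both bounded, and both with population mean $1$. An effort $y_j$ costs him $y_j^2/(2a_j)$, and he earns $c_j$ times the average effort. With $x_j=(a_j,c_j)$, a coalition $T$ maximizes its joint payoff by choosing $y_j=a_jc(T)$. Hence
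$$v(S,P)=n\Big[\tfrac12a(S)c(S)^2+c(S)\sum_{T\in P_{-S}}a(T)c(T)\Big].$$
By (9), every Young value pays
$$\varphi_i(v)=\frac{a_i}{6}+\frac{c_i}{3}+\lambda_2\,\frac{c_i-a_i}{6}+O(\varepsilon_n).$$
Suppose that $|c_i-a_i|$ stays bounded away from zero for some agent. Then his payoff reveals $\lambda_2$ up to $O(\varepsilon_n)$. By Theorem 6.1(b), a sequence of Young values that approaches one extreme in this game approaches it in all large games. It cannot follow steady marginality here and the "externality-free" approach in another large game where the two extremes stay apart.

With two externalities, the extremes need not bound the other values.

*Example 6.3.* Let $n$ be even and $x_j=(1,c_j,c'_j)$. Let $(c_j,c_j')=(7/4,0)$ for half of the agents and $(1/4,2)$ for the others. Put
$$v(S,P)=n\sum_{T\in P_{-S}}\Big[c(S)\,(|T|/n)^2+c'(S)\,(|T|/n)^3\Big].$$
A merger of outsiders never harms $S$. Applying (9) to each term, we see that $\varphi^p$ pays an agent of the first kind $\frac34\kappa_2-\kappa_3$ in the limit. This is $0$ for both $\varphi^{free}$ and $\varphi^{McQ}$. For the schedule $p_1=p_2=\frac12$ it is $\frac18-\frac1{16}=\frac1{16}$.

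We finish with the definitions compared in [5]. Suppose that a leaving agent gives weight $1$ to every existing outside coalition and weight $\theta$ to creating a new one. The weight $\theta$ may depend on the state, but not on names, and the first agent always creates a coalition. Denote the resulting value (1) by $\varphi^\theta$. Steady marginality has $\theta=0$, the marginality of Bolger has $\theta=1$, and that of Hu and Yang has $\theta\ge1$ [5, Section 6].

**Proposition 6.4.** *Let $\theta_0>0$. For every game $v$ and agent $i$:*

(a) *if always $\theta\le\theta_0$, then $|\varphi_i^\theta(v)-\varphi_i^{McQ}(v)|\le n\theta_0\,\Lambda_i(v)$;*

(b) *if always $\theta\ge\theta_0$, then $|\varphi_i^\theta(v)-\varphi_i^{free}(v)|\le9\,\Lambda_i(v)/\sqrt{n\theta_0}$.*

*Proof.* Use the same order of agents in the compared runs. In (a), the runs coincide unless a second outside coalition is created. This has probability at most $n\theta_0$.

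In (b), let $K_k$ be the number of outside coalitions after $k$ steps under the constant weight $\theta_0$. The actual number can be coupled to stay at least $K_k$, because whenever the two numbers are equal, the actual one is at least as likely to grow. So the agent leaving at step $k+1$ joins a given predecessor with probability at most
$$\mathbb E\frac1{K_k+\theta_0}=\frac{\mathbb EK_{k+1}-\mathbb EK_k}{\theta_0}.$$
Two given agents therefore end in the same coalition with probability
$$\gamma\le\binom n2^{-1}\sum_{k=1}^{n-1}k\,\frac{\mathbb EK_{k+1}-\mathbb EK_k}{\theta_0}\le\frac{2(\mathbb EK_n-1)}{n\theta_0}.$$
In each step, the conditional expected increase of $K_k(K_k-1)$ is $2K_k\theta_0/(K_k+\theta_0)\le2\theta_0$. Since $K_1=1$, we get $(\mathbb EK_n-1)^2\le\mathbb E[K_n(K_n-1)]\le2n\theta_0$. Thus $\gamma\le\sqrt{8/(n\theta_0)}$. The two states $\rho^i$ differ on $\{i,j,l\}$ only if two of these agents end together, so their expected distance is at most $3\gamma$. □

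In large games, the values of Bolger and of Hu and Yang thus converge to the "externality-free" value. Steady marginality was motivated in [5] by situations in which new coalitions are rare. Proposition 6.4 shows how rare they must be: weights with $n\theta\to0$ lead to $\varphi^{McQ}$, while weights with $n\theta\to\infty$ lead to $\varphi^{free}$.

## 7 Conclusions

We have described what Efficiency, Symmetry and Monotonicity imply in games with externalities and bounded sensitivity. As the number of agents grows, the effects of non-linearity vanish, and the only remaining freedom is a random schedule by which the leaving agents organize themselves. This gives asymptotically exact bounds on payoffs, and a class of games in which the "externality-free" and McQuillin values are those bounds.

Some questions remain. We have not optimized the constant in Theorem 5.1, and we do not know whether the exponent $1/3$ is best possible. The theorem also gives no useful bound when sensitivity grows quickly with $n$, as in voting games with a sharp threshold. Example 3.5 shows that its conclusion cannot hold for all games with bounded marginal contributions, but it may still hold for plurality voting with many small parties.
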